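# Uniform Optimality without Bellman Equations: The Exact Horizon Exponent of RLHF with General Trajectory Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wei and Ying (2024) studied reinforcement learning from human feedback (RLHF) with arbitrary trajectory rewards, assuming that one policy is optimal from every state. They suggested that this property, rather than the Bellman equation, is what makes RL tractable. We determine what the property is worth. With horizon $H$, $A$ actions and gap $\Delta$, the minimax number of episodes needed to find a near-optimal policy is
$$\exp\sqrt{2(H-1)\ln A\,\ln(1/\Delta)}$$
up to polynomial factors. The lower bound holds with two states, known transitions and a constant gap. We also determine the whole trade-off between episodes $N$ and human effort $L$. Up to polynomial factors in $N$ and $L$, it is $\ln L\,(2\ln N-\ln L)=2(H-1)\ln A\ln(1/\Delta)$. The upper bound extends to arbitrarily large state spaces. Given a gap and a policy class containing the optimal policy, low-rank MDPs can be learned online in $\exp(\tilde{\mathcal O}(\sqrt H))$ episodes, with no value class, model class or resets. This rate is necessary even for ordinary cumulative rewards.

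## 1 Introduction

A person who judges a dialogue or a robot's motion need not add up scores for individual steps. The reward is then a general function of the trajectory, and the Bellman equation fails. Without further structure, a good policy can be found in about $A^H$ episodes (Kearns et al., 1999), and no better rate is possible.

Zhang et al. (2024) proposed a substitute for additivity: a single policy is optimal from every state and step. Their algorithm $\mathsf{BSAD}$ identifies that policy backward in time, from comparisons between batches of trajectories. Its guarantee resembles those of classic RL. They took this as evidence that uniform optimality, and not the Bellman equation, is the structure on which RL rests.

**The Cost of Rare States:** Their bound grows as $1/p^2$, where $p$ is the largest probability with which the least accessible state can be reached. This probability can be arbitrarily small. With cumulative rewards, a learner that wants a near-optimal policy can ignore rare states, and polynomially many episodes suffice for every $p$ (Jin et al., 2018). Whether uniform optimality can replace the Bellman equation therefore depends on the following question. *How many episodes, and how much human feedback, does a near-optimal policy require when nothing is assumed about reachability?*

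| Setting | Result | Episodes, up to polynomial factors |
|---|---|---|
| Cumulative reward | Jin et al. (2018) | $1$ |
| General reward | Kearns et al. (1999) | $A^H$ |
| General reward, uniform optimality | Zhang et al. (2024) | at most $p^{-2}$ |
| General reward, uniform optimality, gap $\Delta$ | Theorems 1 and 2 | exactly $\exp\sqrt{2(H-1)\ln A\ln(1/\Delta)}$ |
| Same, any state space, policy class, rank $d$ | Theorem 3 | at most $\exp\sqrt{2(H-1)\ln A\ln(128dH/\Delta)}$ |
| Cumulative reward, policy class, rank $1$ | Theorem 4 | at least $\exp\sqrt{2(H-1)\ln A\ln(1/(2H\Delta))}$ |

*Table 1: The first four rows are tabular. Rank is defined in Definition 2.*

**Contributions:** (i) Uniform optimality replaces $H$ by $\sqrt H$ in the exponent, and does no more. Our upper and lower bounds agree on the constant in the exponent. (ii) Episodes and human effort can be exchanged along an explicit optimal curve. In particular, polynomial human effort forces $\exp(\Omega(H/\ln H))$ episodes. (iii) The subexponential rate survives function approximation when only the optimal *policy* is realizable. We know of no earlier subexponential online guarantee in that setting.

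**Comparison to Zhang et al. (2024):** We use their reward model and their comparison oracle. We seek a near-optimal policy, whereas they identify the optimal policy at every state. Without the Bellman equation, the usual gap has two inequivalent extensions, and we treat both. The weaker one, which their analysis uses, permits no subexponential bound (Proposition 1). Our results are statistical: our algorithms are not efficient in time or memory. Other related work, and the origins of the techniques we borrow, are discussed in Appendix A.

## 2 Preliminaries

**Episodic MDP:** An MDP has $S$ states, $A\ge2$ actions, horizon $H\ge2$, unknown transition kernels $P_h$ and an unknown initial distribution. A policy is a sequence $\pi=(\pi_h)_{h\le H}$ of maps from states to actions. The learner may randomize while exploring. We write $p_h^\pi(s)=\mathbb P^\pi(s_h=s)$.

**Trajectory Reward Model:** A *segment* is a suffix $\tau_{h:H}=(s_h,a_h,\dots,s_H,a_H)$ of an episode. An unknown and otherwise arbitrary function $f$ gives each segment a reward in $[0,1]$. Let
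$$V_h^\pi(s)=\mathbb E^\pi[f(\tau_{h:H})\mid s_h=s],\qquad V^\pi=\mathbb E[V_1^\pi(s_1)].$$

**Assumption 1 (Uniform optimality with a gap).** For a known $\Delta\in(0,1/2]$, there is a policy $\pi^*$ such that for all $\pi,h,s$,
$$V_h^\pi(s)\le V_h^{\pi^*}(s)-\Delta\cdot\mathbf 1\{\pi_h(s)\ne\pi_h^*(s)\}.$$

With $\Delta=0$ this is the assumption of Zhang et al. (2024). The gap compares $\pi^*$ with a wrong action followed by its *best* continuation. The weaker *one-step gap* compares $\pi^*$ with a wrong action followed by $\pi^*$. For cumulative rewards, both equal the usual minimum gap.

**Human Feedback:** A query consists of two batches (multisets) of segments from episodes already played. The human names the batch with the larger average reward $\bar f$, breaking ties arbitrarily. The *load* $L$ is the total size of all batches shown.

Our lower bounds hold for a stronger learner, which reads the exact value of $f$ on any $L$ segments that it has experienced. They also hold if other pieces of trajectories may be shown, because in Theorem 2 and Proposition 1 we can set $f=0$ on those pieces.

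**Problem Formulation:** Fix $\varepsilon,\delta\in(0,1)$. Using at most $N$ episodes and load at most $L$, the learner must return, with probability at least $1-\delta$, an $\varepsilon$-optimal policy $\hat\pi$, meaning $V^{\hat\pi}\ge V^{\pi^*}-\varepsilon$. We write $\mathrm{poly}$ for a universal polynomial.

## 3 Main Results for Episodic MDPs

One schedule determines both the algorithm and the hard instance.

**Definition 1 (Schedule).** Let $\lambda>0$. A pair $n\ge q>0$ is *$\lambda$-admissible* if
$$q(2n-q)=2(H-1)\lambda\ln A.$$
For such a pair, the function
$$\Phi(u)=\frac1{\lambda\ln A}\int_0^u\min\{q,n-v\}\,dv$$
increases strictly from $\Phi(0)=0$ to $\Phi(n)=H-1$. Set $u_h=\Phi^{-1}(h-1)$ for $h=1,\dots,H$.

- Group the steps by the value of $\lfloor u_h/\lambda\rfloor$. The nonempty groups, in increasing order, are the *blocks* $B_1,\dots,B_K$.
- The *window* of step $h$ ends at $\omega(h)=\max\{j\le H:u_j\le u_h+\lambda\}$. Its length is $w_h=\omega(h)-h+1$.

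**Lemma 1.** (i) $A^{|B_k|}\le A\min\{e^q,e^{n-(k-1)\lambda}\}$ for every $k$.

(ii) Every step $h$ satisfies at least one of
$$\text{(a) }A^{-w_h}\le e^{-q},\qquad\qquad\text{(b) }e^{-u_h}A^{-w_h}\le e^{\lambda-n}.$$
If $q=n$, every step satisfies (b).

In the rest of this section, $\lambda=\ln(1/\Delta)$.

### 3.1 Algorithm for Episodic RLHF

**Scoring a Sample:** The algorithm must compare many overlapping subsets of one sample. The next lemma does this at a load proportional to the sample size. The scores apply only to that sample, and no reward model is fitted.

**Lemma 2.** Given $m$ segments and an integer $M\ge2$, one can compute a score $z(\tau)$ for each segment, using batches of size at most $M$ and load $\mathcal O(mM\ln M)$, such that any two nonempty subsamples satisfy
$$\bar f(\mathcal D)>\bar f(\mathcal D')+1/M\quad\Longrightarrow\quad\bar z(\mathcal D)>\bar z(\mathcal D').$$

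**Backward Block Search:** Backward induction relies on actions already chosen for later steps, and each such reliance can amplify errors. Our algorithm, $\mathsf{BBS}$, relies on those actions only beyond the end of the current block. Inside the block it searches exhaustively. Its parameters are
$$\gamma=\frac{\Delta}{H+1},\qquad\beta=\Delta-\gamma,\qquad p_k=\frac{\varepsilon\beta^{k-1}}{SH},\qquad\iota=\ln\frac{8SHA^{SH}}{\delta},$$
$$r=\lceil8\iota/\gamma^2\rceil,\qquad m_k=2rA^{|B_k|},\qquad M=\lceil3/\gamma\rceil.$$

**Reward-free Exploration:** We use the following consequence of Jin et al. (2020, Theorem 3.3). Given $p,\delta'\in(0,1)$, a procedure $\mathsf{Cover}(p,\delta')$ plays $\mathrm{poly}(S,A,H,\ln\frac1{p\delta'})/p$ episodes and uses no feedback. With probability at least $1-\delta'$, it returns a mixture of policies that visits $(h,s)$ with probability at least $p/(2SAH)$ whenever $\max_\pi p_h^\pi(s)\ge p$.

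> **Algorithm 1: $\mathsf{BBS}$.** For $k=K,\dots,1$, let $t$ be the last step of $B_k$ and compute $\mu=\mathsf{Cover}(p_k,\delta/(2H))$. Then, for each $h\in B_k$ and each state $s$:
>
> 1. Play $\lceil4SAHm_k/p_k\rceil$ episodes. In each, follow $\mu$ before step $h$, act uniformly at random in steps $h,\dots,t$, and follow $\hat\pi$ afterwards.
> 2. If fewer than $m_k$ episodes have $s_h=s$, choose $\hat\pi_h(s)$ arbitrarily and skip line 3. Otherwise, score the first $m_k$ such segments $\tau_{h:H}$ by Lemma 2.
> 3. For each partial policy $\rho=(\rho_h,\dots,\rho_t)$, let $\mathcal D_\rho$ contain the scored segments with $a_j=\rho_j(s_j)$ for all $h\le j\le t$. Choose $\hat\rho$ to maximize $\bar z(\mathcal D_\rho)$ among nonempty $\mathcal D_\rho$. Set $\hat\pi_h(s)=\hat\rho_h(s)$.
>
> Return $\hat\pi$.

### 3.2 Theoretical Results

**Theorem 1 (Upper bound).** Let $(n,q)$ be $\ln(1/\Delta)$-admissible. Under Assumption 1, $\mathsf{BBS}$ returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, and
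$$N\le\mathrm{poly}\Big(S,A,H,\tfrac1\Delta,\ln\tfrac1{\varepsilon\delta}\Big)\frac{e^n}{\varepsilon},\qquad L\le\mathrm{poly}\Big(S,A,H,\tfrac1\Delta,\ln\tfrac1\delta\Big)e^q.$$

**Theorem 2 (Lower bound).** Let $(n,q)$ be $\ln(1/\Delta)$-admissible and let $\varepsilon<\Delta/2$. There are a two-state MDP with known transitions and a family of rewards satisfying Assumption 1 with the following property. Every learner with
$$N\le\frac{\Delta e^n}{16H}\qquad\text{and}\qquad L\le\frac{e^q}{16}$$
returns an $\varepsilon$-optimal policy with probability at most $5/8$ for some reward in the family. If $q=n$, this holds with no restriction on $L$.

**Corollary 1.** Fix $S,A\ge2$, $\Delta\le1/2$, $\varepsilon<\Delta/2$ and $\delta\le1/3$. The minimax number of episodes $N^*$ satisfies
$$\ln N^*=\sqrt{2H\ln A\,\ln(1/\Delta)}\pm\mathcal O(\ln H).$$
If the load must be polynomial in $H$, then $\ln N=\Omega(H/\ln H)$. Some polynomial load attains $\ln N=\mathcal O(H/\ln H)$.

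The first claim is the case $q=n$ of both theorems. For the others, take $q=\Theta(\ln H)$ and solve for $n=(H-1)\lambda\ln A/q+q/2$.

**Proof Roadmap:** For the output $\hat\pi$, let $\mathcal E_k$ be the event that a fresh trajectory has $\hat\pi_j(s_j)\ne\pi_j^*(s_j)$ at some step $j\in B_k\cup\dots\cup B_K$. Let $\mathcal E_{K+1}=\emptyset$. We first show that a state receives a wrong action only if it is rare or is likely to lead to a wrong action in a later block.

**Lemma 3.** With probability at least $1-\delta$, the following holds for all $k$, all $h\in B_k$ and all $s$. If $p_h^{\pi^*}(s)\ge p_k$ and $\mathbb P^{\pi^*}(\mathcal E_{k+1}\mid s_h=s)\le\beta$, then $\hat\pi_h(s)=\pi_h^*(s)$.

A stopping-time argument then shows that errors grow by at most $1/\beta$ per block. This factor involves neither $S$ nor the block length, which is why the exponent is exact.

**Lemma 4.** On the event of Lemma 3, $\ \mathbb P^{\pi^*}(\mathcal E_k)\le S|B_k|p_k+\beta^{-1}\mathbb P^{\pi^*}(\mathcal E_{k+1})$ for every $k$.

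For the lower bound, each step has a combination lock on its window, and all locks share one secret sequence. Sharing the secret gives uniform optimality. The last locks are short, and $\mathsf{BSAD}$ would start by opening them. However, the process dies slowly. It survives any one window with probability at least $\Delta$, but reaches the last step with probability only $e^{-n}$. Complete proofs are in Appendix B.

**Connection to Classic RL:** Theorem 2 holds even when exact rewards are revealed, so its cause is the reward structure and not the comparisons. With cumulative rewards, an action chosen against an imperfect continuation loses no more value than that continuation does. With general rewards, a wrong action at a rare state can reverse the best choice at a more common state, and this can repeat all the way to the first step.

**The One-Step Gap:** Under the weaker notion of gap, the complexity is exponential in $H$, as it is with no assumption at all.

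**Proposition 1.** Let $m\ge2$ be a power of two, $H=3m-1$, $S=m+1$ and $A=2$. There is a family of instances, each with a uniformly optimal policy and one-step gap at least $1/2$, on which success probability $2/3$ for any $\varepsilon<1/2$ requires $N\ge2^m/5$.

## 4 Generalization to Large State Spaces

Now let the state space be countable. The learner knows a class $\Pi=\Pi_1\times\dots\times\Pi_H$ with $|\Pi_h|\le F$ and $\pi^*\in\Pi$. Any class of $F$ policies is contained in such a product. In place of the Bellman errors used to define Bellman rank (Jiang et al., 2017), we use probabilities of mistakes.

**Definition 2 (Mistake rank).** The *mistake rank* is the largest rank, over $h$, of the matrix
$$W_h(\sigma,g)=\mathbb P^\sigma\big(g(s_h)\ne\pi_h^*(s_h)\big),\qquad\sigma\in\Pi,\ g\in\Pi_h.$$

It is at most $d$ in two standard settings.

- **Low-rank MDPs.** Suppose $P_h(s'\mid s,a)=\langle\phi_h(s,a),\psi_h(s')\rangle$ in dimension $d$. The laws of $s_h$ then span at most $d$ dimensions, for any $\Pi$. The learner needs no knowledge of $\phi$ or $\psi$.
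- **$\pi^*$-irrelevant abstractions** (Li et al., 2006). Suppose $\pi_h^*$ is constant on each of $d$ known cells, and let $\Pi_h$ contain all maps with this property. Then $W_h$ is a sum of $d$ rank-one matrices, one per cell. The transitions may be arbitrary.

**Theorem 3.** Suppose that Assumption 1 holds, that $\pi^*\in\Pi$, and that the mistake rank is at most a known $d\ge1$. Algorithm 2 (Appendix C) returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Both $N$ and $L$ are at most
$$\mathrm{poly}\Big(A,H,d,\tfrac1\Delta,\ln\tfrac1\varepsilon\Big)\,\frac{\ln(2F/\delta)}{\varepsilon}\,\exp\sqrt{2(H-1)\ln A\,\ln\frac{128dH}{\Delta}}.$$

The theorem applies in particular to classic RL with cumulative rewards. There too, the stretched exponential is unavoidable.

**Theorem 4.** Let $\Delta<1/(2H)$. There are a class $\Pi$ with $|\Pi_h|=A$ and a family of MDPs with observed per-step rewards whose total lies in $[0,1]$. Each MDP satisfies Assumption 1 with $\pi^*\in\Pi$, has mistake rank $1$, and has transitions of rank at most $H+1$. Every learner that finds a $\Delta/2$-optimal policy with probability at least $2/3$ on this family satisfies
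$$N+1\ge H\Delta^2\exp\sqrt{2(H-1)\ln A\,\ln\frac1{2H\Delta}}.$$

For example, take fixed $A$, gap $\Delta=H^{-2}$, accuracy $\Delta/2$, and $d$ and $\ln F$ polynomial in $H$. The two theorems give a minimax complexity of $\exp(\Theta(\sqrt{H\ln H}))$.

## 5 Conclusion

Uniform optimality with a gap makes RLHF subexponential for arbitrary trajectory rewards, but it does not make it polynomial. In tabular MDPs we determined the cost, and its division between episodes and human effort, up to polynomial factors. The same $\sqrt H$ exponent governs online policy learning in low-rank MDPs. We leave open whether $d$ must appear in the exponent of Theorem 3, and whether the running time can match the sample complexity.

## References

- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- J. A. Bagnell, S. Kakade, A. Ng and J. Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
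- N. Chatterji, A. Pacchiano, P. Bartlett and M. Jordan (2021). On the theory of reinforcement learning with once-per-episode feedback. *NeurIPS*.
- L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári and G. Weisz (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.
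- M. Kearns, Y. Mansour and A. Ng (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- A. Krishnamurthy, G. Li and A. Sekhari (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
- L. Li, T. Walsh and M. Littman (2006). Towards a unified theory of state abstraction for MDPs. *ISAIM*.
- W. Mou, Z. Wen and X. Chen (2020). On the sample complexity of reinforcement learning with policy space generalization. arXiv:2008.07353.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519.
- Y. Wang, Q. Liu and C. Jin (2023). Is RLHF more difficult than standard RL? A theoretical perspective. arXiv:2306.14111.
- Y. Wang, R. Wang and S. Kakade (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*.
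- G. Weisz, P. Amortila and C. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Y. Xu, R. Wang, L. Yang, A. Singh and A. Dubrawski (2020). Preference-based reinforcement learning with finite-time guarantees. *NeurIPS*.
- Q. Zhang, H. Wei and L. Ying (2024). Reinforcement learning from human feedback without reward inference: Model-free algorithm and instance-dependent analysis. arXiv:2406.07455.
- Q. Zhang and L. Ying (2025). Sign-SZPO: Provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066.

## A Related Work

**RLHF with Trajectory Rewards:** Polynomial guarantees without reachability rely on additive rewards (Xu et al., 2020), a parametric trajectory reward (Chatterji et al., 2021), or a reward class of small eluder dimension (Wang et al., 2023). Zhang and Ying (2025) allow general trajectory rewards and batched comparisons, and prove convergence to approximately stationary points.

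**Learning with a Policy Class:** Backward policy search is due to Bagnell et al. (2003). Mou et al. (2020) assume realizability and bounded policy eluder dimension, together with either deterministic dynamics or a simulator and a gap. With no gap assumption, Krishnamurthy et al. (2025) prove an exponential lower bound for realizable classes in Block MDPs. They also show that backward policy search can fail under realizability alone, and they obtain a polynomial bound for Block MDPs using two kinds of reset. Agnostic online bounds are exponential in the rank (Sekhari et al., 2021) or depend on the spanning capacity (Jia et al., 2023), which is exponential in $H$ for the class in Theorem 4.

**Techniques:** Exhaustive search over blocks of the horizon gives an $\exp(\tilde{\mathcal O}(\sqrt H))$ running time for deterministic MDPs with linear optimal values (Kane et al., 2023). In that problem the sample complexity is polynomial. We also borrow the following ideas:

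- evaluating many policies from random actions (Kearns et al., 1999);
- the von Neumann–Morgenstern standard gamble, in Lemma 2;
- pairwise tournaments (Devroye and Lugosi, 2001);
- volume arguments for low-rank matrices (Awerbuch and Kleinberg, 2008; Jiang et al., 2017);
- hiding the last steps of a hard instance by geometric decay (Weisz et al., 2021; Wang et al., 2021);
- hiding latent states behind a random decoder (Sekhari et al., 2021; Krishnamurthy et al., 2025).

## B Proofs of Results for Episodic MDPs

We use three elementary facts.

**(F1)** Suppose that actions are uniform in steps $h,\dots,t$ and follow $\hat\pi$ afterwards. Given $s_h$, the segment agrees with a fixed $\rho$ on those steps with probability $A^{-(t-h+1)}$. Conditional on agreement, it has the law induced by $\rho$ followed by $\hat\pi$, a policy that we denote $\rho\circ\hat\pi$. Indeed, the probability of each agreeing segment is $A^{-(t-h+1)}$ times its probability under $\rho\circ\hat\pi$.

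**(F2)** For any policies $\pi$ and $\pi'$,
$$|V_h^\pi(s)-V_h^{\pi'}(s)|\le\mathbb P^\pi\big(\exists j\ge h:\pi_j(s_j)\ne\pi'_j(s_j)\mid s_h=s\big).$$
To see this, couple the two trajectories until the policies first disagree, and use $f\in[0,1]$.

**(F3)** Let $Z$ be binomial. By Chernoff's bounds, $\mathbb P(Z\le x/2)\le e^{-x/8}$ if $\mathbb EZ\ge x$, and $\mathbb P(Z>2x)\le e^{-x/3}$ if $\mathbb EZ\le x$.

### B.1 Proof of Lemma 1

(i) Let $h\le h'$ be the first and last steps of $B_k$. Then $(k-1)\lambda\le u_h\le u_{h'}<u_h+\lambda$. Hence
$$(|B_k|-1)\ln A=\frac1\lambda\int_{u_h}^{u_{h'}}\min\{q,n-v\}\,dv\le\min\{q,\,n-(k-1)\lambda\}.$$

(ii) If $\omega(h)=H$, then $u_h\ge n-\lambda$, so (b) holds. Otherwise $u_h+\lambda<u_{\omega(h)+1}\le n$, and
$$w_h\ln A=\frac1\lambda\int_{u_h}^{u_{\omega(h)+1}}\min\{q,n-v\}\,dv\ge\min\{q,\,n-u_h-\lambda\}.$$
If the minimum is $q$, we obtain (a). Otherwise we obtain (b), and this is always the case when $q=n$. ∎

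### B.2 Proof of Lemma 2

Find a best segment $\tau^+$ and a worst segment $\tau^-$ with at most $2m$ comparisons of single segments. Put $f^-=f(\tau^-)$ and $D=f(\tau^+)-f^-\in[0,1]$. A batch of $j$ copies of $\tau^+$ and $M-j$ copies of $\tau^-$ has average reward $f^-+Dj/M$.

For each $\tau$, run a binary search on $j\in\{0,\dots,M\}$, comparing these batches with $M$ copies of $\tau$. However ties are broken, $\lceil\log_2M\rceil$ queries yield a $j$ with
$$f^-+Dj/M\le f(\tau)\le f^-+D(j+1)/M.$$
Set $z(\tau)=j/M$. If $\bar f(\mathcal D)>\bar f(\mathcal D')+1/M$, then
$$D\bar z(\mathcal D)\ge\bar f(\mathcal D)-f^--1/M>\bar f(\mathcal D')-f^-\ge D\bar z(\mathcal D').$$
This forces $D>0$ and $\bar z(\mathcal D)>\bar z(\mathcal D')$. ∎

### B.3 Proof of Lemma 3

All calls to $\mathsf{Cover}$ succeed with probability at least $1-\delta/2$. Fix $k$, $h\in B_k$ and $s$. Condition on the history before their episodes are played. This fixes $\mu$ and the policy $\hat\pi$ after step $t$. We exclude three kinds of failure.

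1. If $\mathsf{Cover}$ succeeded and $p_h^{\pi^*}(s)\ge p_k$, the expected number of visits to $(h,s)$ is at least $2m_k$. By (F3), there are fewer than $m_k$ visits with probability at most $e^{-m_k/4}\le e^{-\iota}$.
2. Given enough visits, the $m_k$ retained segments are independent and identically distributed. For each $\rho$, (F1) gives $\mathbb E|\mathcal D_\rho|\ge2r$. So $|\mathcal D_\rho|<r$ has probability at most $e^{-r/4}\le e^{-\iota}$.
3. Condition on which segments belong to $\mathcal D_\rho$, with $|\mathcal D_\rho|\ge r$. By (F1) and Hoeffding's inequality, $|\bar f(\mathcal D_\rho)-V_h^{\rho\circ\hat\pi}(s)|>\gamma/4$ has probability at most $2e^{-r\gamma^2/8}\le2e^{-\iota}$.

There are at most $A^{SH}$ choices of $\rho$. These failures therefore have total probability at most $4SHA^{SH}e^{-\iota}=\delta/2$.

Suppose that no failure occurs and that $(h,s)$ satisfies the hypotheses of the lemma. Let $\rho^*=(\pi_h^*,\dots,\pi_t^*)$. By (F2),
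$$V_h^{\rho^*\circ\hat\pi}(s)\ge V_h^{\pi^*}(s)-\beta.$$
If $\rho_h(s)\ne\pi_h^*(s)$, Assumption 1 gives $V_h^{\rho\circ\hat\pi}(s)\le V_h^{\pi^*}(s)-\Delta$. Therefore
$$\bar f(\mathcal D_{\rho^*})-\bar f(\mathcal D_\rho)\ge\Delta-\beta-\gamma/2=\gamma/2>1/M.$$
By Lemma 2, no such $\rho$ maximizes the average score. ∎

### B.4 Proof of Lemma 4

Fix $\hat\pi$. All probabilities below refer to a fresh trajectory of $\pi^*$. Define two events.

- $\mathcal R$: the trajectory visits some $(h,s)$ with $h\in B_k$ and $p_h^{\pi^*}(s)<p_k$.
- $\mathcal T$: it visits some $(h,s)$ with $h\in B_k$ and $\mathbb P(\mathcal E_{k+1}\mid s_h=s)>\beta$.

By Lemma 3, $\mathcal E_k\subseteq\mathcal R\cup\mathcal T\cup\mathcal E_{k+1}$. A union bound gives $\mathbb P(\mathcal R)\le S|B_k|p_k$.

The event $\mathcal E_{k+1}$ depends only on states after $B_k$. Applying the Markov property at the first visit that causes $\mathcal T$ gives $\mathbb P(\mathcal E_{k+1}\cap\mathcal T)\ge\beta\,\mathbb P(\mathcal T)$. Since $\beta\le1$,
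$$\mathbb P(\mathcal T\cup\mathcal E_{k+1})=\mathbb P(\mathcal T)+\mathbb P(\mathcal E_{k+1}\setminus\mathcal T)\le\beta^{-1}\mathbb P(\mathcal E_{k+1}).\qquad∎$$

### B.5 Proof of Theorem 1

Iterating Lemma 4 gives
$$\mathbb P^{\pi^*}(\mathcal E_1)\le\sum_{k=1}^KS|B_k|\,p_k\,\beta^{-(k-1)}=\varepsilon.$$
By (F2), $\hat\pi$ is $\varepsilon$-optimal.

It remains to count the cost. Since $k\le H$,
$$\beta^{-(k-1)}=(1+1/H)^{k-1}\Delta^{-(k-1)}\le e^{1+(k-1)\lambda}.$$
Lemma 1(i) then gives
$$m_k\le2rAe^q,\qquad\frac1{p_k}\le\frac{m_k}{p_k}\le\frac{2rASH\,e^{n+1}}{\varepsilon}.$$
Also, $\ln(1/p_k)\le\ln(SH/\varepsilon)+1+H\lambda$. The algorithm makes at most $H$ calls to $\mathsf{Cover}$ and processes $SH$ pairs $(h,s)$. Each pair uses $\lceil4SAHm_k/p_k\rceil$ episodes and load $\mathcal O(m_kM\ln M)$. Summing gives both bounds. ∎

### B.6 Proof of Theorem 2

**The instance.** The two states are *live* and *dead*. The process starts live, and the dead state is absorbing. From the live state at step $h$, it stays live with probability $e^{-(u_{h+1}-u_h)}$, whatever the action. It is thus live at step $h$ with probability $e^{-u_h}$. For $\theta\in[A]^H$, define
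$$f_\theta(\tau_{h:H})=\begin{cases}\mathbf 1\{s_{\omega(h)}\text{ is live, and }a_j=\theta_j\text{ for all }h\le j\le\omega(h)\},&s_h\text{ live},\\ \mathbf 1\{a_h=1\},&s_h\text{ dead}.\end{cases}$$

Let $\pi^*$ play $\theta_h$ when live and action $1$ when dead. From the live state at step $h$, it earns $e^{-(u_{\omega(h)}-u_h)}\ge e^{-\lambda}=\Delta$. No policy earns more, and a wrong first action earns $0$. From the dead state it earns $1$, and a wrong first action again earns $0$. So Assumption 1 holds.

**A run that does not depend on $\theta$.** Draw $\theta$ uniformly. We may assume that the learner plays exactly $N$ episodes. Consider a *null run*, in which every segment that starts live has reward $0$ and the other rewards are unchanged. This run is independent of $\theta$.

Couple it with the true run by using the same randomness for the learner and for the transitions. Call a segment of the null run a *match* if it starts live at some step $h$ and its actions equal $\theta$ on the window of $h$. The two runs coincide unless the null run reads a match. Given the null run, a segment that starts live at step $h$ is a match with probability $A^{-w_h}$.

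We split the starting steps according to Lemma 1(ii).

- At most $L$ segments are read. So a match starting at a step of type (a) is read with probability at most $Le^{-q}$.
- The expected number of played segments that start live at step $h$ is $Ne^{-u_h}$. So a match starting at a step of type (b) is played, whether or not it is read, with probability at most $NHe^{\lambda-n}$.

The runs therefore differ with probability at most $1/16+1/16=1/8$. If $q=n$, all steps have type (b), and no bound on $L$ is needed.

**The output.** Any policy, even a randomized one, has value at most $V^{\pi^*}\mathbb P(a_1=\theta_1)$. Since $V^{\pi^*}\ge\Delta>2\varepsilon$, an $\varepsilon$-optimal policy starts with $\theta_1$ with probability above $1/2$. The output of the null run does this for at most one value of $\theta_1$. Averaged over $\theta$, the success probability is thus at most $1/A+1/8\le5/8$. ∎

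### B.7 Proof of Proposition 1

**Transitions.** The transitions ignore actions, and each live state carries an index in $[m]$. The process first passes through the indices $1,\dots,m$ in order. It then picks one half of this interval uniformly at random and passes through its indices. It continues halving in this way, and at step $2m-1$ it is in an interval with a single index $i$.

In each of the remaining $m$ transitions, it keeps index $i$ with probability $1/2$ and otherwise dies permanently. States that cannot occur at a given step are treated as dead. From any live state at a step $h<H$, the current index appears again with probability exactly $1/2$.

**Rewards.** For $\theta\in\{1,2\}^m$, a segment earns $1$ in the following cases and $0$ otherwise.

- It starts at step $1$, and $(a_1,\dots,a_m)=\theta$.
- It starts live at a step $1<h<H$, its first index appears again, and the action at the first reappearance equals $a_h$.
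- It starts live at step $H$ with index $i$, and $a_H=\theta_i$.
- It starts dead, and its first action is $1$.

Consider the policy that plays $\theta_i$ at index $i$ and action $1$ when dead. Its values in these four cases are $1,\frac12,1,1$, each the largest possible. Changing only its first action gives value $0$. So it is uniformly optimal, with one-step gap at least $1/2$.

**Lower bound.** Draw $\theta$ uniformly, and define a null run by setting the first and third rewards to $0$. As in B.6, the runs differ only if some episode begins with $\theta$ or is live at step $H$. This has probability at most $2N2^{-m}$. A fixed output has value above $1/2$ for at most one $\theta$. Success probability $2/3$ therefore requires $(2N+1)2^{-m}\ge2/3$. Since $m\ge2$, this gives $N\ge2^m/5$. ∎

## C Detailed Discussion on Generalization to Large State Spaces

### C.1 Algorithm for Policy Classes

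Reward-free exploration is no longer available. Instead, the algorithm keeps a list $R_h\subseteq\Pi$ of policies used to reach step $h$, and a set $G_h\subseteq\Pi_h$ of surviving candidates. Before relying on later blocks, it checks whether their candidates agree under every way of playing the current block. A failed check supplies a new policy for one of the lists.

Let $\kappa=128dH/\Delta$ and $\lambda=\ln\kappa$. Take the blocks of Definition 1 with $q=n=\sqrt{2(H-1)\lambda\ln A}$, and put $B_0=\emptyset$. In C.1 and C.2, the parameters are
$$\eta_k=\varepsilon\kappa^{-k},\qquad T=\lceil d\log_2(1/\eta_K)\rceil,\qquad M=\lceil5/\Delta\rceil,$$
$$\iota=\ln\frac{5HF^{H+2}(HT+1)^2}{\delta},\qquad m_k=\Big\lceil\frac{256A^{|B_k|}\iota}{\Delta^2\eta_{k+1}}\Big\rceil.$$

> **Algorithm 2.** Start with empty lists $R_h$. Repeat the following *pass*, keeping the lists from one pass to the next.
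>
> For $h=H,\dots,1$, let $B_k$ be the block containing $h$, let $t$ be its last step, and set $G_h=\Pi_h$. Below, $\rho$ ranges over $\Pi_h\times\dots\times\Pi_t$. For each $\sigma\in R_h$:
>
> 1. **Sample.** Play $m_k$ fresh episodes. Follow $\sigma$ before step $h$, act uniformly in steps $h,\dots,t$, and follow $\hat\pi$ afterwards.
> 2. **Check.** For every $\rho$, $j>t$ and $g\in G_j$, let $Y$ be $A^{t-h+1}$ times the fraction of episodes that agree with $\rho$ and have $g(s_j)\ne\hat\pi_j(s_j)$. If $Y>8d\eta_{k+1}$ for some triple $(\rho,j,g)$, choose one, append $\nu=(\sigma_{1:h-1},\rho,\hat\pi_{t+1:H})$ to $R_j$, and begin a new pass.
> 3. **Eliminate.** Score the segments $\tau_{h:H}$ by Lemma 2. For $g,g'\in\Pi_h$, let $E=\{s:g(s)\ne g'(s)\}$. Call the pair *active* if more than a fraction $\eta_k/2$ of the episodes have $s_h\in E$. Let $\mathcal D_{E,\rho}$ contain the segments that start in $E$ and agree with $\rho$. For each active ordered pair, remove $g$ from $G_h$ if
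> $$\max_{\rho:\rho_h=g}\bar z(\mathcal D_{E,\rho})<\max_{\rho:\rho_h=g'}\bar z(\mathcal D_{E,\rho}),\qquad\text{where }\bar z(\emptyset)=0.$$
>
> After processing $R_h$, choose any $\hat\pi_h\in G_h$.
>
> After step $1$, play $m_0$ episodes of $\hat\pi$. For every $j$ and $g\in G_j$, let $Y$ be the fraction with $g(s_j)\ne\hat\pi_j(s_j)$. If $Y>8d\eta_1$ for some $(j,g)$, choose one, append $\nu=\hat\pi$ to $R_j$, and begin a new pass. Otherwise return $\hat\pi$.

The algorithm stops with an arbitrary output if some $G_h$ becomes empty or if it would draw more than $(HT+1)^2$ samples. We regard the final check as the case $k=t=0$ of line 2. Every appended $\nu$ lies in $\Pi$, because $\Pi$ is a product.

### C.2 Proof of Theorem 3

The following lemma bounds the length of the lists.

**Lemma 5.** Let $W$ be a finite matrix of rank at most $d$ with entries in $[0,1]$, and let $\eta\in(0,1)$. Suppose that rows $\sigma_1,\dots,\sigma_\ell$ and columns $g_1,\dots,g_\ell$ satisfy $W(\sigma_i,g_j)\le\eta$ for $i<j$, and $W(\sigma_j,g_j)>2d\eta$ for all $j$. Then $\ell\le d\log_2(1/\eta)$.

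*Proof.* We may assume that the rank $d'$ is positive. Choose rows $b_1,\dots,b_{d'}$ that span the largest volume in the row space, and normalize this volume to $1$. Start from the basis $\eta b_1,\dots,\eta b_{d'}$, which has volume $\eta^{d'}$. We insert the rows $\sigma_1,\dots,\sigma_\ell$ in turn.

Before stage $j$, each basis vector is either some $\eta b_i$ or a row $\sigma_i$ with $i<j$. Its entry in column $g_j$ therefore lies in $[0,\eta]$. Since $W(\sigma_j,g_j)>2d\eta$, the expansion of row $\sigma_j$ in this basis has a coefficient of absolute value above $2$. Replacing the corresponding basis vector by that row at least doubles the volume.

Every basis consists of rows scaled by factors at most $1$, so its volume is at most $1$. Hence $2^\ell\eta^{d'}\le1$. ∎

**Accurate samples.** Condition on the history before a sample is drawn. By (F1), each statistic $Y$ has mean $y=\mathbb P^\nu(g(s_j)\ne\hat\pi_j(s_j))$. Write $P(E)=\mathbb P^\sigma(s_h\in E)$. Call the sample *accurate* if the following hold. Only (C1) applies to the final check.

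- **(C1)** If $Y>8d\eta_{k+1}$, then $y>4d\eta_{k+1}$. If $Y\le8d\eta_{k+1}$, then $y\le16d\eta_{k+1}$.
- **(C2)** Every active pair has $P(E)>\eta_k/4$. Every pair with $P(E)>\eta_k$ is active.
- **(C3)** If $P(E)>\eta_k/4$, then for every $\rho$, the set $\mathcal D_{E,\rho}$ is nonempty and $\bar f(\mathcal D_{E,\rho})$ is within $\Delta/8$ of $\mathbb E^\sigma[V_h^{\rho\circ\hat\pi}(s_h)\mid s_h\in E]$.

By (F3), each instance of (C1) or (C2) fails with probability at most $e^{-\iota}$. For (C3), (F1) gives $\mathbb E|\mathcal D_{E,\rho}|\ge64\iota/\Delta^2$. So $|\mathcal D_{E,\rho}|\ge32\iota/\Delta^2$ except with probability $e^{-\iota}$. Given this, Hoeffding's inequality bounds the probability of a deviation above $\Delta/8$ by $2e^{-\iota}$.

There are at most $HF^{H+1}$ instances of (C1), $F^2$ of (C2), and $F^{H+2}$ of (C3). Each sample is thus inaccurate with conditional probability at most $\delta/(HT+1)^2$. So all samples are accurate with probability at least $1-\delta$, and we assume this from now on.

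**Invariant.** We claim that whenever a pass completes a step $h\in B_k$,
$$\pi_h^*\in G_h\qquad\text{and}\qquad W_h(\sigma,g)\le\eta_k\ \text{ for all }\sigma\in R_h,\ g\in G_h.\tag{1}$$
We use backward induction within the pass. Fix $\sigma\in R_h$, whose check must have passed. Let $\rho^*=\pi^*_{h:t}$ and let $\nu$ be the corresponding policy in line 2. By induction, $\pi_j^*\in G_j$ for all $j>t$, so each triple $(\rho^*,j,\pi_j^*)$ was checked. By (C1) and a union bound,
$$\mathbb P^\nu\big(\exists j>t:\hat\pi_j(s_j)\ne\pi_j^*(s_j)\big)\le16dH\eta_{k+1}=\Delta\eta_k/8.\tag{2}$$

Consider an active pair consisting of $\pi_h^*$ and some $g$. By (C2), $P(E)>\eta_k/4$. Given $s_h\in E$, the event in (2) therefore has probability at most $\Delta/2$. Put $v=\mathbb E^\sigma[V_h^{\pi^*}(s_h)\mid s_h\in E]$. By (F2) and (C3),
$$\bar f(\mathcal D_{E,\rho^*})\ge v-\Delta/2-\Delta/8.$$
If $\rho_h=g$, then $\rho$ takes a wrong first action everywhere on $E$. By Assumption 1 and (C3),
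$$\bar f(\mathcal D_{E,\rho})\le v-\Delta+\Delta/8.$$
The difference is at least $\Delta/4>1/M$. By Lemma 2, this pair removes $g$ and does not remove $\pi_h^*$. Finally, by (C2), every $g$ with $W_h(\sigma,g)>\eta_k$ forms an active pair with $\pi_h^*$. This proves (1).

**Termination.** Suppose that a check for block $k\ge0$ appends $\nu$ to $R_j$, where $j\in B_{k'}$ and $k'\ge k+1$. By (C1), some $g\in G_j$ disagrees with $\hat\pi_j$ with probability above $4d\eta_{k+1}$ under $\nu$. Wherever the two disagree, at least one differs from $\pi_j^*$. Hence some $g'\in\{g,\hat\pi_j\}\subseteq G_j$ satisfies
$$W_j(\nu,g')>2d\eta_{k+1}\ge2d\eta_{k'}.$$
By (1), $W_j(\sigma,g')\le\eta_{k'}$ for every $\sigma$ already in $R_j$. Lemma 5 gives $|R_j|\le T$.

There are thus at most $HT+1$ passes, and each draws at most $HT+1$ samples. By (1), no $G_h$ becomes empty. So the algorithm ends by passing its final check.

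**Correctness and cost.** For the final check, (2) holds with $k=t=0$ and $\nu=\hat\pi$. By (F2), $V^{\pi^*}-V^{\hat\pi}\le\Delta\varepsilon/8\le\varepsilon$.

Lemma 1(i) gives $A^{|B_k|}/\eta_{k+1}\le A\kappa^2e^n/\varepsilon$ for $k\ge1$, and the same bound is immediate for $k=0$. Therefore
$$N\le(HT+1)^2\Big(1+\frac{256A\kappa^2\iota\,e^n}{\Delta^2\varepsilon}\Big),\qquad L=\mathcal O(NM\ln M).$$
Since $T=\mathcal O(d(H\ln\kappa+\ln(1/\varepsilon)))$, the theorem follows. ∎

### C.3 Proof of Theorem 4

Use Definition 1 with $\lambda=\ln\frac1{2H\Delta}$ and $q=n=\sqrt{2(H-1)\lambda\ln A}$. We make the locks of B.6 Markovian by recording progress in a latent state, and then hide that state.

**Latent process.** Fix $\theta\in[A]^H$. At step $h$, the process is either dead or live with a counter in the nonempty set $C_h=\{c:c\le h\le\omega(c)\}$. The counter is the step at which the current run of correct actions began. The process starts live with $c=1$, and death is permanent. From a live state:

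- If $a_h=\theta_h$ and $h=\omega(c)$, the learner receives a *prize* $(H+1-c)/(2H)$ and the process dies.
- Otherwise, if $h<H$, the process survives with probability $e^{-(u_{h+1}-u_h)}$. The counter stays at $c$ if $a_h=\theta_h$, and becomes $h+1$ if not.

In addition, every step pays $1/(2H)$, except when an action other than $1$ is taken in the dead state. The total reward lies in $[0,1]$.

**Observed states.** The dead state is visible. The live states form a set $[X]$, where $X$ is a multiple of $H!$ with $e^{2n}H^2/X\le H\Delta/6$. For each $h$, let $\phi_h:[X]\to C_h$ have preimages of equal size. When the counter at step $h$ is $c$, the state is drawn uniformly from $\phi_h^{-1}(c)$. Each choice of $(\theta,\phi)$ gives an MDP whose transitions have rank at most $H+1$.

Let $\Pi_h$ contain the $A$ maps that are constant on live states and play action $1$ when dead. Let $\pi^*\in\Pi$ play $\theta$. Then $W_h(\sigma,g)=\mathbb P^\sigma(s_h\text{ is live})\,\mathbf 1\{g\ne\pi_h^*\}$, which has rank $1$.

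**The gap.** From counter $c$ at step $h$, the expected prize under $\pi^*$ is
$$\frac{H+1-c}{2H}\,e^{-(u_{\omega(c)}-u_h)}.$$
After a wrong action followed by $\pi^*$, it is $\frac{H-h}{2H}e^{-(u_{\omega(h+1)}-u_h)}$, or $0$ if $h=H$. The other rewards are the same in both cases.

We have $c\le h$, $\omega(c)\le\omega(h+1)$ when $h<H$, and $u_{\omega(c)}\le u_h+\lambda$. The loss is therefore at least $e^{-\lambda}/(2H)=\Delta$. In the dead state the loss is $1/(2H)\ge\Delta$. So $\pi^*$ is greedy for its own value function, with gap at least $\Delta$. The rewards are cumulative, so the Bellman equation gives Assumption 1.

**Prizes are rare.** Suppose, for a contradiction, that $N+1<H\Delta^2e^n$. In particular $N+1\le e^n$. Draw $\theta$ and the maps $\phi_h$ independently and uniformly. Run the learner, and then run its output for one more episode.

Condition on $\theta$ and on the entire past, including the counters. The map $\phi_h$ is then uniform among the equal-size partitions consistent with at most $N$ earlier observations at step $h$. So the next live observation repeats an earlier one with probability at most $NH/X$, and otherwise it is uniform among the unseen states. Its law is within total variation distance $NH/X$ of the uniform law on $[X]$. Replacing all live observations by independent uniform draws thus changes the law of the experiment by at most $(N+1)^2H^2/X\le H\Delta/6$.

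Until the first prize, this modified experiment can be coupled with a null run. The null run has uniform live observations, the survival probabilities of B.6, and no prizes, so it is independent of $\theta$. A first prize requires an episode of the null run that is live at some step $c$ and agrees with $\theta$ on the window of $c$. By Lemma 1(ii) with $q=n$, in the true experiment
$$\mathbb P(\text{some prize})\le(N+1)He^{\lambda-n}+H\Delta/6.\tag{3}$$

**Good policies win prizes.** We have $V^{\pi^*}\ge\frac12+\frac12e^{-\lambda}=\frac12+H\Delta$. Any policy has value at most $\frac12+\frac12\mathbb P(\text{prize})$. A $\Delta/2$-optimal policy therefore wins a prize with probability at least $(2H-1)\Delta\ge H\Delta$.

If the learner succeeds with probability at least $2/3$ on every instance, the left side of (3) is at least $2H\Delta/3$. It follows that
$$N+1\ge\frac\Delta2\,e^{n-\lambda}=H\Delta^2e^n,$$
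a contradiction. ∎
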